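# Strong stability in substitutable, size-monotone networks with ties is described by a TDI system

Claude

*Autonomous unpublished manuscript*

**Abstract**

Király and Pap proved that Rothblum's stable marriage system is totally dual integral (TDI). We extend this to markets with ties, multiple partners and intermediaries. Contracts are indivisible, and the agents' choices are assumed to be fully substitutable and size monotone under every additive tie-breaking. We give an explicit TDI system that projects onto the convex hull of the strongly stable sets. It has 0, ±1 coefficients, exponentially many rows and two auxiliary variables per contract. The super-stable sets correspond to a face. The result covers two matroids with arbitrary ties, and so contains both the stable marriage polytope and the common base polytope. In two-sided markets with unit-demand buyers the auxiliary variables can be eliminated. In particular, Kunysz's description of strongly stable matchings is TDI.

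## 1 Introduction

The stable matchings of Gale and Shapley [12] entered polyhedral combinatorics through the linear descriptions of Vande Vate [26] and Rothblum [23]. Király and Pap [19] proved that Rothblum's system is TDI, the property that Edmonds and Giles [5] had established for submodular flows. Their theorem was later extended to roommates instances with an integral relaxation [4], and strengthened to box-TDI [3].

Linear descriptions have been generalized in two directions. Without ties, they are known for college admissions [1], and for matroid kernels and substitutable, size-monotone choice functions [9, 7]. In the last two papers the inequalities are defined through the stable sets themselves or through their rotations. With ties, Irving's strongly stable and super-stable one-to-one matchings [16] were described by Kunysz [20] and by Hu and Garg [15], and a mixture of the two notions by Kamiyama [17]. For two matroids with ties, Kamiyama [18] decides existence in polynomial time. We know of no earlier linear description for that model, and of no TDI result for stability with ties.

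We prove that all these two-sided models, and also trading networks with ties, are governed by one TDI system that can be read off from the agents' choices (Theorems 3.1 and 3.5). Ties change the nature of the problem. If all elements are tied, the strongly stable sets of two loopless matroids are their common bases. A poset of rotations alone therefore cannot describe the polytope, and the dual solutions must combine an order structure with matroid intersection. Our proof uses the Edmonds–Giles theorem for the second part.

Some restrictions on the model are to be expected. Optimization is NP-hard for weak stability with ties [21], and for substitutable choice functions without size monotonicity [6].

Let $E$ be a finite set of *contracts*. A contract $e$ has a buying *end* $e^+$ and a selling end $e^-$. For $X\subseteq E$ put $\bar X=X^+\cup X^-$ and $\hat X=\bar X+0$, where $0$ is a new element. Characteristic vectors are denoted by $\chi$. For $I\subseteq \bar E$, the vector $\gamma^I\in\mathbb Z^{\hat E}$ is $1$ on $I\cap E^+$, is $-1$ on $I\cap E^-$, and vanishes on the other ends. Its coordinate $0$ is chosen so that $\gamma^I(\hat E)=0$.

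A *choice correspondence* $\mathcal C$ assigns to each set $O\subseteq\bar E$ of offered ends a nonempty family $\mathcal C(O)$ of subsets of $O$. Fix weights on $\bar E$, of arbitrary signs and with distinct subset sums. The function $C$ that selects the heaviest member $C(O)$ of each $\mathcal C(O)$ is a *tie-breaking*. An *up-step at $u$* adds a buying end $u$ to $O$, or deletes a selling end $u$ from it. The reverse operation is a *down-step*. We call $\mathcal C$ *regular* if every tie-breaking has the following property.

> **(R)** An up-step at $u$ changes $\gamma^{C(O)}$ either by $0$ or by $\chi^u-\chi^v$ for some $v\in\hat E-u$.

Thus a newly offered end changes nothing if it is refused. If it is accepted, there is at most one further change: an end of the same sign is dropped, or an end of the opposite sign is taken. This is the one-step form of full substitutability together with the laws of aggregate demand and supply [14]. Imposing such conditions on all tie-breakings is an idea of Bando, Imamura and Kawase [2], who treat ends of one sign.

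In a *trading network* the ends are distributed among agents, and $\mathcal C(O)$ consists of the unions of their choices. It is regular if the correspondence of every agent is. The market is *two-sided* if no agent owns ends of both signs.

A set $K\subseteq E$ is *acceptable* if $\bar K\in\mathcal C(\bar K)$. For $e,f\in(E\setminus K)+0$, not both $0$, let $O_{ef}=\bar K+e^++f^-$, where $0^+$ and $0^-$ are omitted. The pair $(e,f)$ is a *link* if some member of $\mathcal C(O_{ef})$ contains $O_{ef}\setminus \bar K$. It is a *strict link* if every member does.

Fix $F\subseteq E$. A walk $0,e_1,\dots,e_k,0$ along links, with $k\ge1$ and all $e_i\in E\setminus K$, *blocks* $K$ if it contains a strict link or a contract of $F$. An acceptable set with no blocking walk is *$F$-stable*. We say *strongly stable* when $F=\emptyset$, and *super-stable* when $F=E$.

If $e^+$ and $f^-$ belong to different agents, a link $(e,f)$ splits into the links $(e,0)$ and $(0,f)$. So in a two-sided market only single blocking contracts matter, and we recover the notions of [16, 17, 18]. In a network without ties, the shortest blocking walks are locally blocking trails in the sense of [10].

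## 2 Choices and states

This section collects the facts about regular correspondences that we need. From now on $\mathcal C$ is regular.

The main examples come from utilities. Let $g$ be a function on the vectors $\gamma^I$, with values in $\mathbb R\cup\{-\infty\}$ and with $g(0)$ finite. Suppose that $g$ is M-concave: whenever $\xi,\eta$ are in its domain and $\xi_u<\eta_u$, there is a $v$ with $\xi_v>\eta_v$ and
$$g(\xi)+g(\eta)\le g(\xi+\chi^u-\chi^v)+g(\eta-\chi^u+\chi^v).$$
Then the maximizers of $g(\gamma^I)$ over $I\subseteq O$ form a regular correspondence. Indeed, a tie-breaking adds a small linear term to $g$ and makes the maximizers unique. If an up-step at $u$ changes the maximizer from $\xi$ to $\eta$, then $\xi_u<\eta_u$, and the inequality forces $\eta=\xi+\chi^u-\chi^v$. For ends of one sign these are the M$^\natural$-concave utilities. They include the choice of an optimal base in a matroid with a weak order.

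For ends of one sign, the next two claims are essentially in [2].

**Claim 2.1.** *If $O'\subseteq O$ contains a member of $\mathcal C(O)$, then $\mathcal C(O')=\{I\in\mathcal C(O): I\subseteq O'\}$.*

*Proof.* Fix $I\subseteq O'$. Choose weights that are positive on $I$, negative elsewhere, and so negative outside $O'$ that $C(O)\subseteq O'$. By (R), deleting unchosen ends changes nothing, so $C(O')=C(O)$. Since $I$ is the heaviest of all sets, it belongs to either family exactly when it equals this common choice. □

Let $N(O)$ be the convex hull of $\{\gamma^I:I\in\mathcal C(O)\}$. These vectors are its only integer points. For $U\subseteq\hat E$ put $b_O(U)=\max\{\gamma^I(U):I\in\mathcal C(O)\}$.

**Claim 2.2.** *The function $b_O$ is submodular, and $N(O)$ is its base polytope.*

*Proof.* By Tomizawa's theorem (see [11]), it suffices to show that every edge of $N(O)$ is parallel to some $\chi^u-\chi^v$. Let $\gamma^I,\gamma^J$ be adjacent vertices, named so that there is a $u\in I\setminus J$. For suitable weights, $I$ is the heaviest and $J$ the second heaviest member of $\mathcal C(O)$. Then $C(O)=I$, and $C(O-u)=J$ by Claim 2.1. Now apply (R). □

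We use two standard properties of an integral base polytope $N$ [11].

- *Level sets.* If $w$ maximizes $d\cdot\xi$ over $N$, then it also maximizes $\xi(U)$ for $U=\{u:d_u>0\}$.
- *Exchange.* If $\xi,\eta\in N$ are integral and $\xi_u<\eta_u$, then for some $v$ with $\xi_v>\eta_v$, both $\xi+\chi^u-\chi^v$ and $\eta-\chi^u+\chi^v$ lie in $N$.

For $x\in\mathbb R^E$ define $\hat x\in\mathbb R^{\hat E}$ by $\hat x_{e^\pm}=\pm x_e$ and $\hat x_0=0$. Applying the Edmonds–Giles theorem to the digraph on $\hat E$ with arcs $e^-e^+$ gives the following.

**Theorem 2.3 ([5]).** *For every $O$, the system $\hat x(U)\le b_O(U)$ $(U\subseteq\hat E)$ is TDI. Its solution set $\{x:\hat x\in N(O)\}$ is therefore the convex hull of the vectors $\chi^K$ with $\bar K\in\mathcal C(O)$.*

We next adapt Fleiner's fixed-point description of stability [9] to ties. A *state* $\sigma$ is a partition of $E$ into three possibly empty sets $P,T,Q$. One should think of $P$ as the contracts turned down by their buyers, and of $Q$ as those turned down by their sellers. Put
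$$O_\sigma=(E\setminus Q)^+\cup(E\setminus P)^-.$$
A set $K$ is a *witness* of $\sigma$ if $\bar K\in\mathcal C(O_\sigma)$ and every member of $\mathcal C(O_\sigma)$ is contained in $\bar T$. A state is *feasible* if it has a witness.

**Lemma 2.4.** *A set $K$ is $F$-stable if and only if it is a witness of a state with $T\cap F\subseteq K$.*

*Proof.* Witnesses are acceptable by Claim 2.1. We first show that an acceptable set $K\subseteq T$ is a witness of $\sigma$ if and only if

> $(*)$ every link $(e,f)$ with $e\notin Q$ and $f\notin P$ is non-strict and has $e,f\in T+0$.

The pairs in question are those with $O_{ef}\subseteq O_\sigma$, so $(*)$ is necessary by Claim 2.1.

Assume $(*)$, and suppose that $\bar K\notin\mathcal C(O_\sigma)$. Take a minimal $O$ with $\bar K\subseteq O\subseteq O_\sigma$ and $\bar K\notin\mathcal C(O)$. Then $O\ne\bar K$. Every $u\in O\setminus\bar K$ lies in every member of $\mathcal C(O)$, since otherwise Claim 2.1 would give $\bar K\in\mathcal C(O-u)\subseteq\mathcal C(O)$. Apply (R) to a tie-breaking with $C(O-u)=\bar K$. It shows that $O\setminus\bar K$ consists of one end or of two ends of opposite signs. This is a strict link, contrary to $(*)$. Hence $\bar K\in\mathcal C(O_\sigma)$.

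Suppose next that a member of $\mathcal C(O_\sigma)$ contains an end $u\notin\bar T$. By exchange, some member contains $u$ and at most one other end outside $\bar K$, this end having the opposite sign. By Claim 2.1 we obtain a link that violates $(*)$. So $(*)$ is also sufficient.

Now let $K$ be a witness with $T\cap F\subseteq K$. By $(*)$, no link leaves $P$, and a link from $T+0$ either enters $P$, or is non-strict and stays in $T+0$. Thus no walk blocks $K$.

Conversely, let $K$ be $F$-stable. Let $Q$ consist of the contracts of $E\setminus K$ that cannot be reached from $0$ along links. Let $P$ consist of those that can be reached by a walk containing a strict link or a contract of $F$. Then $K\subseteq T$ and $T\cap F\subseteq K$. Condition $(*)$ holds because no such walk returns to $0$. □

## 3 Polyhedral results

### 3.1 Variables on contracts and states

Each contract has three variables $x_e,p_e,a_e$. A state $\sigma$ with witness $K$ is represented by the vector
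$$z(\sigma,K)=(x,p,a)=(\chi^K,\chi^P,\chi^{E\setminus Q}).$$
For an end $u$ of $e$ we write $p_u=p_e$ and $a_u=a_e$, and we set $p_0=0$, $a_0=1$. For $U\subseteq\hat E$ let
$$t^U_u=\begin{cases}p_u&\text{if }u\in U,\\ a_u&\text{if }u\in\hat E\setminus U.\end{cases}$$
A *test* is a triple $(O,U,I)$ with $O\subseteq\bar E$ and $U\subseteq\hat E$ such that
$$U\cap E^+\subseteq O,\qquad E^-\setminus U\subseteq O,\qquad I\in\mathcal C(O),\qquad \gamma^I(U)=b_O(U).$$
Our system is
$$x_e\ge0,\quad p_e\ge0,\quad a_e\le1,\quad x_e\le a_e-p_e\qquad\text{for } e\in E,\tag{1}$$
$$\hat x(U)+t^U\cdot\gamma^I\le0\qquad\text{for every test }(O,U,I).\tag{2}$$
All variables have coefficients $0,\pm1$. For $p=0$ and $a=1$, row (2) becomes the Edmonds–Giles inequality $\hat x(U)\le b_O(U)$. Let $\Pi$ be the solution set of (1)–(2).

**Theorem 3.1.** *If $\mathcal C$ is regular, then $\Pi$ is the convex hull of the vectors $z(\sigma,K)$. The face defined by $x_e=a_e-p_e$ $(e\in F)$ projects onto the convex hull of the $F$-stable sets. In particular, it is empty exactly when no $F$-stable set exists.*

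Three earlier ideas lie behind the proof. Property (R) is a form of nonexpansiveness, as in Feder's stable networks [8]. Testing an unknown solution against all values of an operator is Minty's device [22]. Rounding at a common threshold is due to Teo and Sethuraman [25].

For $U\subseteq\hat E$ and $H\subseteq\bar E$, let $C_{U,H}$ be a tie-breaking that first maximizes $\gamma^I(U)$, and then uses weights that are positive on $H$ and negative elsewhere. Such a tie-breaking exists because $\gamma^I(U)$ is additive in $I$.

**Claim 3.2.** *Every vector $z(\sigma,K)$ lies in $\Pi$.*

*Proof.* The rows (1) are clear. Given a test $(O,U,I)$, let $C=C_{U,I}$ and $J=C(O_\sigma)$. Note that $C(O)=I$. At the point $z(\sigma,K)$, the vector $t^U$ is the characteristic vector of $W=\bar P\cup(\hat T\setminus U)$. Since $J\subseteq\bar T$,
$$\hat x(U)=\gamma^{\bar K}(U)\le\gamma^J(U)=-\gamma^J(W).$$
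It remains to prove $\gamma^I(W)\le\gamma^J(W)$.

Pass from $O_\sigma$ to $O$ by changing the ends of their symmetric difference one at a time. An up-step adds an end in $Q^+$, or deletes a selling end in $U\setminus \bar P$. It therefore takes place outside $W$. A down-step adds an end in $P^-$, or deletes a buying end outside $U\cup \bar Q$. It therefore takes place inside $W$. By (R), no step increases the sum of the coordinates in $W$. □

**Claim 3.3.** *Let $(x,p,a)\in\Pi$, and let $s\in(0,1)$ differ from all $p_e$ and $a_e$. Define the state $\sigma_s$ by $P=\{e:p_e>s\}$ and $Q=\{e:a_e<s\}$. Put $y^s_e=x_e/(a_e-p_e)$ for $e\in T$, and $y^s_e=0$ otherwise. Then $y^s$ is a convex combination of witnesses of $\sigma_s$.*

*Proof.* Write $O=O_{\sigma_s}$. Let $g\in\mathbb R^{\hat E}$ equal $\hat y^s$ on $\hat T$, equal $2$ on $\bar P$, and equal $-2$ on $\bar Q$. Let $w$ be the point of $N(O)$ nearest to $g$ in the Euclidean norm. Put $d=g-w$ and $U=\{u:d_u>0\}$. Then $\bar P\subseteq U$ and $U\cap\bar Q=\emptyset$.

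The point $w$ maximizes $d\cdot\xi$ over $N(O)$, so $w(U)=b_O(U)$. Hence $w$ is a convex combination of vectors $\gamma^I$ for which $(O,U,I)$ is a test. Averaging these rows and using $w(\hat E)=0$, we get
$$0\ge\hat x(U)+\sum_{u\in\hat E}(t^U_u-s)w_u.$$
Here $\hat x(\bar P)=0$. On $\hat T$ substitute $\hat x_u=(a_u-p_u)g_u$ and $w_u=g_u-d_u$. The resulting terms $(a_u-s)g_u$ cancel in pairs, and $g_0=0$. What remains is
$$0\ge\sum_{u\in\hat T\cap U}(s-p_u)d_u+\sum_{u\in\hat T\setminus U}(a_u-s)|d_u|+\sum_{e\in P}(p_e-s)w_{e^+}+\sum_{e\in Q}(s-a_e)|w_{e^-}|.$$
All terms are nonnegative, so they all vanish. Therefore $w=\hat y^s$ and $d=2\chi^{\bar P}-2\chi^{\bar Q}$.

For every $I\in\mathcal C(O)$ we now have $2|I\setminus\bar T|=d\cdot\gamma^I\le d\cdot w=0$. Thus each $K$ with $\bar K\in\mathcal C(O)$ is a witness of $\sigma_s$. Since $\hat y^s\in N(O)$, Theorem 2.3 finishes the proof. □

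*Proof of Theorem 3.1.* Let $P_s,Q_s$ be the sets of $\sigma_s$. Every point of $\Pi$ equals $\int_0^1(y^s,\chi^{P_s},\chi^{E\setminus Q_s})\,ds$, so Claims 3.2 and 3.3 give the first statement. The vectors $z(\sigma,K)$ on the stated face are those with $T\cap F\subseteq K$, and Lemma 2.4 applies. □

**Corollary 3.4.** *Let a regular $\mathcal C$ be given by an oracle that evaluates its tie-breakings. For rational costs, one can find a cheapest $F$-stable set, or decide that there is none, in polynomial time.*

*Proof.* By [13] it is enough to separate over $\Pi$. Check (1) first. Then take one threshold $s$ from each of the at most $2|E|+1$ intervals determined by $p$ and $a$. By the minimum-norm base theorem [11], the set $U$ of Claim 3.3 is the smallest minimizer of the submodular function $b_O-g$, so it can be computed in polynomial time. One more oracle call finds the most violated test with this $O$ and $U$. The proof of Claim 3.3 uses no other tests. So if none of these is violated, the point lies in $\Pi$. □

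### 3.2 Integer dual solutions

**Theorem 3.5.** *If $\mathcal C$ is regular, then the system (1)–(2) is TDI. It remains TDI when $x_e=a_e-p_e$ is imposed for $e\in F$.*

The second statement follows from the first, because turning inequalities into equations preserves total dual integrality [24, Theorem 22.2]. We may assume that $\Pi\neq\emptyset$. As in [19], we will lift a dual solution from a system of order constraints.

Let $V=\{p_e,a_e:e\in E\}$, regarded as a set of symbols. We identify a state with the set of variables in $V$ to which it gives the value $1$. Let $\mathcal L$ be the family of feasible states. Primes and stars on $P,T,Q,O$ refer to the correspondingly marked state.

Two contracts $e,f$ are in the same *block* if $p_e=p_f$ and $a_e=a_f$ throughout $\Pi$. For each feasible state, $T$ is a union of blocks.

**Claim 3.6.** *Let $\sigma,\sigma'\in\mathcal L$ have witnesses $K,K'$.*

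*(a) The states $\sigma\cap\sigma'$ and $\sigma\cup\sigma'$ are feasible.*

*(b) If $\sigma$ and $\sigma'$ are comparable, then $(K\cap T')\cup(K'\setminus T)$ is a witness of $\sigma'$.*

*(c) If $B\subseteq T\cap T'$ is a block, then $(K\setminus B)\cup(K'\cap B)$ is a witness of $\sigma$.*

*Proof.* Apply Claim 3.3 to $(1-\varepsilon)z(\sigma,K)+\varepsilon z(\sigma',K')$. With $\varepsilon=1/2$, the thresholds $3/4$ and $1/4$ give (a). In the case of (b), some threshold gives $\sigma'$. As $\varepsilon\to0$, the corresponding vector $y^s$ tends to the characteristic vector of the stated set. A 0–1 vector in the convex hull of the witnesses is itself a witness.

For (c), use (b) to move $K'$ first to $\sigma\cap\sigma'$ and then to $\sigma$. This does not change it on $B$, so we may assume $\sigma'=\sigma$.

Call $Z\subseteq T$ *free* if $(K_1\setminus Z)\cup(K_2\cap Z)$ is a witness of $\sigma$ whenever $K_1$ and $K_2$ are. Free sets are closed under intersection and under complementation in $T$. If $\sigma''\in\mathcal L$ is comparable with $\sigma$, then $T\cap T''$ is free: use (b) to move $K_2$ to $\sigma''$, and then to combine the result with $K_1$.

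Take $e\in B$ and $f\in T\setminus B$. Some feasible state distinguishes $a_e$ from $a_f$, or $p_e$ from $p_f$. Its intersection with $\sigma$ in the first case, or its union with $\sigma$ in the second, is a state $\sigma''$ such that $T''$ contains exactly one of $e,f$. Hence $B$ is an intersection of free sets. □

For affine functions $h,h'$ of $(x,p,a)$, write $h\preceq h'$ if $h'-h$ is a nonnegative **integer** combination of the slacks of (1)–(2). Write $h\equiv h'$ if also $h'\preceq h$. Total dual integrality means that $\min_\Pi h\preceq h$ for every linear $h$ with integer coefficients.

**Claim 3.7.** *If $h\preceq h'$ and $h=h'$ on $\Pi$, then $h\equiv h'$.*

*Proof.* By LP duality, $h-h'$ is a nonnegative rational combination of slacks. So $0\preceq n(h-h')$ for some integer $n\ge1$. Add $0\preceq(n-1)(h'-h)$. □

By (1) we have $0\preceq p_e\preceq p_e+x_e\preceq a_e\preceq1$. Hence a variable of $V$ that is identically $0$ or $1$ on $\Pi$ is equivalent to that constant. Also,
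$$p_e=a_e\text{ on }\Pi\quad\Longrightarrow\quad p_e\equiv a_e\ \text{ and }\ x_e\equiv0.\tag{3}$$

The next claim removes the variables $x$ from the objective function.

**Claim 3.8.** *Let $\sigma\in\mathcal L$, let $c\in\mathbb Z^E$ vanish outside $T$, and let $K$ be a $c$-cheapest witness of $\sigma$. Then*
$$\sum_{e\in K}c_e(a_e-p_e)\preceq c\cdot x.$$

*Proof.* Theorem 2.3 gives sets $U_1,\dots,U_r$, with repetitions allowed, such that $\gamma^{\bar K}(U_j)=b_{O_\sigma}(U_j)$ and
$$\sum_j\hat\xi(U_j)=-c\cdot\xi\qquad\text{for all }\xi\in\mathbb R^E.$$
Both properties survive when each $U_j$ is replaced by $(U_j\cap\hat T)\cup\bar P$, because all choices lie in $\bar T$ and $c$ vanishes outside $T$. After this replacement $(O_\sigma,U_j,\bar K)$ is a test. Its left-hand side is $\hat\xi(U_j)$, where $\xi_e=x_e-(a_e-p_e)\chi^K_e$. Add up these $r$ rows. □

Call $\sigma\subseteq V$ *closed* if $\lambda\in\sigma$, $\mu\in V$ and $\lambda\preceq\mu$ imply $\mu\in\sigma$. Feasible states are closed. The main step is a converse, in which the classes of $\equiv$ take over the role of rotations.

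**Lemma 3.9.** *Let $\sigma\in\mathcal L$, and let $\rho\subseteq V\setminus\sigma$ be a class of $\equiv$ whose members are not equivalent to $0$. If $\sigma'=\sigma\cup\rho$ is closed, then $\sigma'\in\mathcal L$.*

*Proof.* Since $p_e\preceq a_e$, the set $\sigma'$ is a state. Put $X=\{e:a_e\in\rho\}$ and $Y=\{e:p_e\in\rho\}$. Then $Y\cap Q\subseteq X\subseteq Q$. By (3), $x_e\equiv0$ for $e\in X\cap Y$. The set $O'$ arises from $O=O_\sigma$ by up-steps at the ends in $X^+\cup Y^-$.

*Step 1: a feasible state above $\sigma'$.* The variables of $\rho$ agree on $\Pi$ and do not vanish identically. So there is a smallest feasible state $\sigma_\rho$ containing $\rho$. Let $\sigma^*=\sigma\cup\sigma_\rho\in\mathcal L$. We claim that
$$X\setminus Y\subseteq T^*.\tag{4}$$
Indeed, suppose $e\in X$ and $p_e\in\sigma^*$. Then $p_e\in\sigma_\rho$, so every feasible state containing $a_e$ contains $p_e$. By (3) we get $p_e\equiv a_e$, that is, $e\in Y$.

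By Claim 3.6(b) we can choose witnesses $K$ of $\sigma$ and $K^*$ of $\sigma^*$ that agree on $T\cap T^*$.

*Step 2: a common tie-breaking.* Put
$$U=\hat E\setminus\bar Q,\qquad t=t^U,\qquad C=C_{U,\bar K\cup\bar K^*}.$$
Note that $t_0=0$, and that $t$ is the same variable on the two ends of a contract.

Every member $J$ of $\mathcal C(O)$ lies in $\bar T$, so $\gamma^J(U)=0$. Since $(K\cup K^*)\cap T=K$, it follows that $C(O)=\bar K$.

For every $J\in\mathcal C(O^*)$, the triple $(O^*,\bar P^*,J)$ is a test. Evaluating its row at $z(\sigma,K)$ gives $\gamma^J(U)\le0=\gamma^{\bar K^*}(U)$. Since $(K\cup K^*)\cap T^*=K^*$, it follows that $C(O^*)=\bar K^*$.

*Step 3: moving from $O$ to $O'$.* Let $O=O_0,O_1,\dots,O_m=O'$ be obtained by performing the up-steps one at a time. We first show that
$$t\cdot\gamma^J\preceq0\qquad\text{whenever }J\in\mathcal C(O_j)\text{ maximizes }\gamma^J(U).\tag{5}$$
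Put $U_j=U\cup(E^-\setminus O_j)$. The added ends are not offered, so $(O_j,U_j,J)$ is a test and $t^{U_j}\cdot\gamma^J=t\cdot\gamma^J$. They lie in $(X\cap Y)^-$, so $\hat x(U_j)\equiv\hat x(U)=0$. This proves (5).

Let $I_j=C(O_j)$. We prove by induction that $t\cdot\gamma^{I_j}\equiv0$, and that $\gamma^{I_j}$ differs from $\gamma^{\bar K}$ only at ends $u$ with $t_u\in\rho$. This is clear for $j=0$.

Suppose that step $j$, made at $u$, changes the choice by $\chi^u-\chi^v$. We have $t_u\in\rho$. The induction hypothesis and (5) give $t_u\preceq t_v$. In particular $v\ne0$, since $t_u\not\equiv0$.

The choice vectors stay zero on $\bar P$. Indeed, the ends in $P^-$ are never offered, while the coordinates in $P^+$ start at zero and cannot increase, by (R). Hence $v\notin\bar P$, which means $t_v\notin\sigma$. As $\sigma'$ is closed, $t_v\in\rho$. So $t_u\equiv t_v$, and the induction is complete.

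*Step 4: buyers and sellers agree.* The coordinate $0$ has not changed, so $I_m$ has equally many buying and selling ends. We show that $e^-\in I_m$ implies $e^+\in I_m$. Note that $e\notin Y$, because $e^-\in O'$.

If $e\in K$, then $t_{e^+}=p_e\notin\rho$, so $e^+$ is still chosen.

If $e\notin K$, then the coordinate of $e^-$ has changed. Hence $e\in X\setminus Y$, and $e\in T^*$ by (4). Continue with up-steps from $O'$ to $O^*$. None is made at an end of $e$, so by (R) the coordinates of both ends can only decrease. Thus $e^-$ remains chosen, and $e\in K^*$. Then $e^+$ is chosen from $O^*$, so it was already chosen from $O'$.

It follows that $I_m=\bar K'$ for some $K'\subseteq T'$.

*Step 5: all members of $\mathcal C(O')$ lie in $\bar T'$.* Suppose that some member contains $e^-$ with $e\in Q'$. By exchange there is a member $J$ with
$$\gamma^J=\gamma^{\bar K'}+\chi^u-\chi^{e^-}.$$
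Since $e^-\notin U$ and $\bar K'$ maximizes the sum over $U$, we have $u\notin U$, and $J$ is also a maximizer. By (5), $t_u\preceq a_e$. Here $u$ is an end of some $f\in Q$, and either $u=f^+\in O'$ or $u=f^-\in\bar K'$. In both cases $f\in X$, so $t_u\in\rho$. Closedness gives $a_e\in\sigma'$, contradicting $e\in Q'$.

So no member meets $\bar Q'$, and $(O',\hat E\setminus\bar Q',J)$ is a test for every member $J$. Suppose that some member contains $e^+$ with $e\in P'$. By exchange there is a member $J$ with
$$\gamma^J=\gamma^{\bar K'}+\chi^{e^+}-\chi^v,$$
and its test gives $p_e\preceq p_v$. Now $v$ is $0$, a buying end of $K'$, or a selling end in $O'$. Thus $p_v$ is the constant $0$ or a variable outside $\sigma'$. This is impossible, because $p_e\in\sigma'$, the set $\sigma'$ is closed, and none of its variables is equivalent to $0$.

Hence $K'$ is a witness of $\sigma'$. □

*Proof of Theorem 3.5.* Consider the order system
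$$\lambda\le\mu\qquad\text{for all }\lambda,\mu\in V\cup\{0,1\}\text{ with }\lambda\preceq\mu.\tag{6}$$
We claim that its 0–1 solutions are exactly the feasible states. Every feasible state is a solution. Conversely, a 0–1 solution $\sigma''$ is closed and contains no variable equivalent to $0$. It includes the smallest feasible state, whose variables are all equivalent to $1$. If $\sigma\subsetneq\sigma''$ is feasible, take a $\preceq$-maximal class $\rho$ in $\sigma''\setminus\sigma$. Then $\sigma\cup\rho$ is closed, and hence feasible by Lemma 3.9. Repeating this step shows that $\sigma''\in\mathcal L$.

Let $h=c\cdot x+\ell(p,a)$ be a linear function with integer coefficients. Call a block *active* if it lies in $T$ for some feasible state. By (3), $x_e\equiv0$ on the other blocks. For each active block $B$, choose such a state, and a witness $K_B$ of it that minimizes $c(K_B\cap B)$. Apply Claim 3.8 to the restrictions of $c$ to the active blocks, and add the results. We obtain
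$$h':=\ell(p,a)+\sum_{B\text{ active}}\ \sum_{e\in K_B\cap B}c_e(a_e-p_e)\ \preceq\ h.$$

By Claim 3.6(c), every feasible state has the witness $\bigcup_{B\subseteq T}(K_B\cap B)$. At the corresponding point of $\Pi$, the functions $h$ and $h'$ agree. Therefore $\min_{\mathcal L}h'=\min_\Pi h$.

The function $h'$ has integer coefficients and involves only the variables of $V$. The matrix of (6) is totally unimodular, so $h'-\min_{\mathcal L}h'$ is a nonnegative integer combination of the slacks $\mu-\lambda$ of (6). Each of these is in turn a nonnegative integer combination of slacks of (1)–(2). Thus $\min_\Pi h\preceq h'\preceq h$. □

### 3.3 Variables on contracts only

Consider a two-sided market, and let $D(k)$ be the set of contracts of agent $k$. The agent has *unit demand* if it has a weak order on $D(k)$, and from each nonempty offer it may choose any single best contract. In that case let $\varphi_k(e)$ be the set of contracts that $k$ strictly prefers to $e$. Let $\theta_k(e)$ be the set of those tied with $e$, including $e$ itself.

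Suppose that all buyers have unit demand. For a contract $e$ with buyer $i$, put
$$p_e=x(\varphi_i(e)),\qquad a_e=\begin{cases}p_e+x(\theta_i(e))&\text{if }e\notin F,\\ p_e+x_e&\text{if }e\in F.\end{cases}\tag{7}$$

**Theorem 3.10.** *Consider a two-sided market with unit-demand buyers and regular sellers.*

*(a) Substituting (7) into (1)–(2) gives a TDI system in $x$ that describes the convex hull of the $F$-stable sets.*

*(b) If the sellers also have unit demand, the same holds for the system*
$$\begin{aligned}
x&\ge0,\\
x(D(k))&\le1&&\text{for every agent }k,\\
x(\varphi_i(e))+x(\varphi_j(e))+x(\theta_k(e))&\ge1&&\text{for }e=ij\notin F,\ k\in\{i,j\},\\
x(\varphi_i(e))+x(\varphi_j(e))+x_e&\ge1&&\text{for }e=ij\in F.
\end{aligned}\tag{8}$$

The polytopes in (b) were described in [20, 15, 17], and the new assertion there is total dual integrality. Without ties, (8) is Rothblum's system and (b) is the theorem of Király and Pap.

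*Proof.* The substitution is integral, and it turns the equations $x_e=a_e-p_e$ $(e\in F)$ into identities. It suffices to check two properties of each proposed system:

1. The $F$-stable sets satisfy it.
2. Every substituted row of (1)–(2) is a nonnegative integer combination of its rows.

Indeed, Theorem 3.1 then identifies the polytope. Substituting (7) into an integer dual identity from Theorem 3.5 gives an integer optimal dual solution.

(a) Only the first property needs proof. Let $K$ be $F$-stable. For $x=\chi^K$, the formulas (7) define a state with $K\subseteq T$. A contract $e\notin K$ lies in $P$ exactly when $(e,0)$ is not a link. It lies in $T$ exactly when $(e,0)$ is a non-strict link and $e\notin F$.

If $(0,f)$ is a link with $f\notin P$, then $0,f,0$ is a walk along links. It does not block $K$, so $f\in T$ and $(0,f)$ is non-strict. Every other link splits at $0$. Hence condition $(*)$ in the proof of Lemma 2.4 holds, and Claim 3.2 applies.

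(b) The first property is immediate from the definition of stability. For the second, let $\preceq$ now refer to integer combinations of the rows of (8). The substituted rows (1) follow from the nonnegativity and degree constraints.

For an end $u$ of $e$ owned by agent $k$, put $(r_u,o_u)=(p_e,a_e)$ if $k$ is the buyer, and $(r_u,o_u)=(1-a_e,1-p_e)$ if $k$ is the seller. By (7) and (8),
$$r_u\preceq x(\varphi_k(e)),\qquad o_u\preceq x(\varphi_k(e)\cup\theta_k(e)).\tag{9}$$

Take a test $(O,U,I)$ and let $S=(U\cap E^+)\cup(E^-\setminus U)$, which is a subset of $O$. Let $S_k$ and $I_k$ be the parts of $S$ and $I$ owned by $k$. Identifying the ends of $k$ with its contracts, define
$$\psi_k=x(S_k)+r(I_k\cap S)+o(I_k\setminus S).$$
Expanding the row (2), we find that it reads
$$\sum_k\psi_k\le x(E)+|I\cap E^-|\quad\text{if }0\in U,\qquad \sum_k\psi_k\le x(E)+|I\cap E^+|\quad\text{if }0\notin U.$$

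We claim that $\psi_k\preceq x(D(k))$ and $\psi_k\preceq|I_k|$ for every $k$. If nothing is offered to $k$, then $\psi_k=0$. Otherwise $I_k$ consists of one best offered contract $e$. Since $I$ maximizes $\gamma^I(U)$, this contract lies in $S_k$ whenever some best offered contract does. So $S_k$ is disjoint from $\varphi_k(e)$, and if $e\notin S_k$ it is also disjoint from $\theta_k(e)$. Now (9) gives $\psi_k\preceq x(D(k))\preceq1=|I_k|$.

Summing the first bound over one side of the market and the second over the other gives the required row. □
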